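# Minimax Rates for Metric Recovery from Sparse Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unweighted $k$-nearest-neighbor graph records which sample points are close to each other, but contains no distances. Published guarantees for recovering the points or their density from this graph require $k$ to grow polynomially in the sample size $n$. This paper determines the minimax exponent in the sparse regime $(\log n)^{C}\le k\le n^{o(1)}$. For smooth densities on convex domains in $\mathbb R^d$, $d\ge2$, the best possible uniform error for the interior points, up to a similarity, is $n^{-\gamma_d+o(1)}$, where
$$\gamma_d=\min\Big\{\frac1d,\ \frac{d-2}{2d}\Big\}.$$
Thus no polynomial rate is possible in the plane, the rate is $n^{-1/6}$ in dimension three, and recovery is fastest in dimension four. The upper bound treats the random walk on the graph as a kernel-smoothed transition model and adds up its errors through their variances. The lower bound shows that the graph barely detects a Möbius deformation of the sample.

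**Keywords:** Nearest-neighbor graphs, Minimax rate, Kernel smoothing, Bernstein's inequality

## 1 Introduction

Nearest-neighbor graphs are a standard input to clustering and embedding methods. Sometimes, as with lists of most similar products, the graph is all that is observed. Von Luxburg and Alamgir (2013) asked whether the sampling density can then be recovered. The difficulty is that every vertex has out-degree $k$, so dense and sparse regions look alike locally.

Hashimoto, Sun and Jaakkola (2015) recovered both the density and the distances from the random walk on the graph. Their theorem needs $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ and a conjectured regularity property of the stationary distribution. Their experiments, however, succeed at degree $\log n$. This leaves the problem of whether sparse graphs determine the geometry, and how accurately.

The polynomial degree comes from a horizon factor. Edges have length about $r=(k/n)^{1/d}$, so the walk needs $r^{-2}$ steps to cross the domain. Its mean step has sampling error $r/\sqrt k$. The product is small only when $k\gg n^{2/(d+2)}$.

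Long, Li and Wu (2026) reduced a similar horizon factor in kernel-based reinforcement learning. They bound the error of a Nadaraya–Watson transition estimate by Bernstein inequalities, split the learned value function into a fixed part and a correction, and sum variances over the horizon. The nearest-neighbor walk is also a Nadaraya–Watson smoother, and we likewise add up its errors through their variances. Our walk revisits the same noisy transitions, so we expand its resolvent to order $\log n$ and identify the resulting bias by symmetry.

| Paper | Degree | Guarantee |
|---|---|---|
| von Luxburg and Alamgir (2013), $d=1$ | $k\gg n^{2/3}\log^{1/3}n$ | consistent density |
| Hashimoto et al. (2015) | $k\gg n^{2/(d+2)}\log^{d/(d+2)}n$ | conditional consistency |
| This paper | $\log^Cn\le k\le n^{o(1)}$ | minimax error $n^{-\gamma_d+o(1)}$ |

*Table 1: Recovery from an unweighted directed $k$-nearest-neighbor graph.*

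The contributions are the following.

1. For $d\ge3$, we recover the points and the density with error $n^{-\gamma_d+o(1)}$. The error is polynomially small even when each neighborhood has only polylogarithmically many points.
2. We prove a matching lower bound for the points in every dimension $d\ge2$, and for the density when $d\le4$.
3. We approximate the non-reversible walk, with polynomially small error, by a diffusion with two coefficients that do not depend on the density.

Section 2 reviews earlier work. Sections 3–5 give the model, the estimator and the theorems. Section 6 outlines the proofs, Section 7 discusses limitations, and the appendices contain the details.

## 2 Related works

**Recovery from neighborhood graphs.** Unweighted shortest paths converge to a density-dependent metric rather than the Euclidean one (Alamgir and von Luxburg, 2012). Terada and von Luxburg (2014) and Arias-Castro (2017) prove consistency of local ordinal embedding for polynomially growing $k$. We know of no published minimax rate for the sparse regime.

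**Continuum limits of directed graphs.** Ting, Huang and Jordan (2010) identify pointwise limits of graph Laplacians. Yuan, Calder and Osting (2022) obtain rates for PageRank when $nr^{d+2}\gg\log n$. In our regime the graph Laplacian does not converge pointwise.

**Kernel smoothing in reinforcement learning.** Domingues et al. (2021) use Hoeffding bounds for smoothed transition models, and Long et al. (2026) replace them by Bernstein bounds. We take the variance-based viewpoint of the latter paper but do not use its lemmas.

**Random media.** Bricmont and Kupiainen (1991) and Sznitman and Zeitouni (2006) treat weak isotropic disorder in stationary environments. Expansions of averaged operators appear in Bourgain (2018). Our use of two spanning trees resembles the doubly connected graphs of Yang, Yau and Yin (2021). We also use perturbed test functions (Evans, 1989). The lower bound is in the spirit of Mermin–Wagner arguments with hard constraints (Richthammer, 2007).

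## 3 Problem formulation

Fix $d\ge2$ and constants $M_0,M_1,\dots$, each sufficiently large in terms of $d$ and its index.

**Assumption 1.** The domain $D$ is a convex body with $B(0,1/M_0)\subset D\subset B(0,M_0)$. The probability density $p$ on $D$ is the restriction of a positive function on $\mathbb R^d$ with $\|\nabla^j\log p\|_\infty\le M_j$ for all $j\ge0$.

Let $X_1,\dots,X_n$ be i.i.d. from $p$. The observation is the directed graph $\mathcal G$ on $[n]$ with $i\to j$ when $X_j$ is among the $k$ points nearest to $X_i$. Each point counts as its own neighbor, which only shifts $k$ by one. Neither $D$ nor $p$ is known. Put
$$Q_{ij}=k^{-1}\mathbf 1[i\to j],\qquad r=(k/n)^{1/d},\qquad \ell=\log n.$$

**Assumption 2.** $k\ge\ell^{C_d}$ for a sufficiently large $C_d$, and $\log k=o(\log n)$.

Fix a small $\kappa>0$ and let $I=\{i:\operatorname{dist}(X_i,\partial D)\ge\kappa\}$. The graph is invariant under similarities $g$, so we score an estimate $(\hat X_i,\hat p_i)_{i\le n}$ by
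$$\mathrm{err}_X=\inf_g\max_{i\in I}|g(\hat X_i)-X_i|,\qquad \mathrm{err}_p=\inf_{c>0}\max_{i\in I}\Big|\frac{c\,\hat p_i}{p(X_i)}-1\Big|.$$

Throughout, $n$ is large. Implicit constants do not depend on $n,k,D,p$, and exponents of $\ell$ depend only on $d$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$.

## 4 Algorithm

Let $d\ge3$ and $\delta=k^3n^{-\gamma_d}$. Appendix D defines numbers $\alpha\asymp1$ and $\beta=(2+o(1))\alpha$ that do not depend on $(D,p)$. Set
$$\mathcal L_p=p^{-2/d}(\alpha\Delta+\beta\nabla\log p\cdot\nabla).$$
A vertex function $u$ is *harmonic* in a set if $Qu=u$ at the vertices lying in that set.

Call $(D,p,X)$ *typical* if Assumption 1 and the following conditions hold, for suitable constants $c_0,C_0$.

* **(C1)** For every $x\in D$, the ball $B(x,C_0r)$ contains more than $k$ points, $B(x,c_0r)$ contains fewer than $k$, and $B(x,c_0r/4)$ contains at least one.
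* **(C2)** For every $F$ with $\|F\|_{C^{d+4}}\le1$ there is a vertex function $\chi$ with $|\chi|\le\delta$ and
$$|r^{-2}(Q-I)(F+\chi)-\mathcal L_pF|\le\delta$$
at all vertices at distance at least $1/\ell$ from $\partial D$.
* **(C3)** Suppose $s\ge1/\ell$, $B(x,3s)\subset D$, and $u$ is harmonic with $|u|\le1$ in $B(x,2s)$. Then $|u_i-u_j|\le k^2(|X_i-X_j|+r)$ for $X_i,X_j\in B(x,s)$.

**Algorithm 1.** Given $\mathcal G$, choose any typical $(\hat D,\hat p,\hat X)$ whose graph is $\mathcal G$. Return $\hat X_i$ and $\hat p_i=\hat p(\hat X_i)$. If there is none, return an arbitrary estimate.

## 5 Theoretical guarantee

**Theorem 1.** Let $d\ge3$ and $\eta>0$. Under Assumptions 1 and 2, Algorithm 1 satisfies w.o.p., uniformly in $(D,p)$,
$$\mathrm{err}_X+\mathrm{err}_p\le n^{-\gamma_d+\eta}.$$

*Proof.* See Appendix F.

**Theorem 2.** Let $d\ge2$, let $\kappa$ be sufficiently small, and let Assumption 2 hold. For every estimator and each of the inequalities
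$$\mathrm{err}_X\ge ck^{-5}n^{-\gamma_d},\qquad \mathrm{err}_p\ge ck^{-5}n^{-(d-2)/(2d)},$$
there is a density on the unit ball, satisfying Assumption 1, under which that inequality holds with probability at least $1/3$.

*Proof.* See Appendix G.

Define the minimax error as the infimum of the error levels that some estimator attains with probability $3/4$ for every $(D,p)$. For $d=2$, a bounded error is trivially attainable. Hence:

**Corollary 3.** The minimax error for the points is $n^{-\gamma_d+o(1)}$ for every $d\ge2$. The same holds for the density when $d\in\{2,3,4\}$.

We make two remarks. First, the exponents for $d=2,3,4,5,\dots$ are $0,\frac16,\frac14,\frac15,\dots$. Below dimension four, the main uncertainty is a global bending of the point cloud. Above it, the main uncertainty is the position of a single point.

Second, if the points were observed, higher-order kernels would estimate these densities in the interior at rate $n^{-1/2+o(1)}$. Discarding the distances therefore costs a polynomial factor in every dimension.

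## 6 Technique overview

### 6.1 Summing variances

Divide space into cells of side $r$. A cell $j$ cells away from the starting point is visited about $j^{2-d}$ times, and each visit contributes an error of order $r$. Errors of distant cells are independent. Adding variances gives
$$r\Big(\sum_{z\in\mathbb Z^d,\,|z|\le1/r}(1+|z|)^{4-2d}\Big)^{1/2}=n^{-\gamma_d+o(1)}.$$
Lemma 8 proves this bound at every order of the expansion.

### 6.2 A good event

The higher-order terms have nonzero means, which are small only by powers of $k$. The neighbor rule commutes with rotations and dilations. Consequently these means only change the two numbers $\alpha,\beta$, up to a polynomially small remainder. This yields typicality of the true sample.

### 6.3 Rigidity

Two typical configurations with the same graph are related by a smooth map that nearly intertwines their operators. The second-order terms force the map to be conformal. The drift then forces its scale factor to be constant.

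### 6.4 The lower bound

A Möbius deformation of size $t$ changes ratios of neighboring distances by only $O(tr)$. We represent its effect on the graph by locally dependent, centered scores. The total variation distance is then at most about $tr\sqrt n$, up to powers of $k$.

## 7 Discussion

We have determined the minimax exponent for metric recovery from sparse nearest-neighbor graphs. The result is information-theoretic, and we do not give an efficient implementation of Algorithm 1. It concerns interior points and infinitely smooth densities.

We do not determine the exact dependence on $k$, which is the leading effect in the plane. For density estimation with $d\ge5$, our bounds place the exponent between $1/d$ and $(d-2)/(2d)$.

## Appendix A. Notations

In Appendices A–E, $d\ge3$ and lengths are measured in units of $r$. Put $L=1/(kr)$, $\lambda=L^{-2}$ and $m_*=\lceil\ell\rceil$. *Cells* are unit cubes, identified with their centers in $\mathbb Z^d$.

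**Densities.** Let $\mathcal D$ consist of the positive functions $\varrho$ on $\mathbb R^d$ for which $\tau=\varrho^{-1/d}$ satisfies
$$|\nabla\tau|\le Mr,\qquad \tau|\nabla^2\tau|\le M^3r^2,\qquad \sup\tau\le M\inf\tau.$$
For a large constant $M$, this class contains every $p(r\,\cdot)$. It also contains the densities $\varrho_v$ given by
$$\tau(y)=1+v\cdot y\,(1+M^2r^2|y|^2)^{-1/2},\qquad |v|\le Mr/2.$$

A similarity $g$ of ratio $s$ acts on $\mathcal D$ by $\varrho\mapsto s^d\varrho\circ g$. A family of kernels $A^\varrho$ is *equivariant* if $A^{s^d\varrho\circ g}(f\circ g)=(A^\varrho f)\circ g$. All estimates concern $\varrho\asymp1$. For equivariant families we may normalize $\varrho(0)=1$.

**Kernels.** Let $\mathcal X$ be a Poisson process of intensity $k\varrho$, and put $\xi=\mathcal X/k-\varrho\,dy$. Let $b=b_d\sup\tau$, where a ball of radius $b_d$ has volume 2.

The kernel $P(x,\cdot)$ gives mass $1/k$ to each $y\in\mathcal X$ with $|y-x|\le b$ and $\mathcal X(\bar B(x,|y-x|))\le k$. Any remaining mass stays at $x$. Define
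$$\bar P=\mathbb EP,\quad E=P-\bar P,\quad G=(1+\lambda-P)^{-1},\quad \bar G=(1+\lambda-\bar P)^{-1}.$$
Write $E_z=\mathbf 1_zE$. This kernel annihilates constants and depends only on $\mathcal X\cap B(z,C)$.

By the Mecke formula, up to an atom of mass $O(e^{-ck})$ at $x$,
$$\bar P(x,dy)=\Psi\Big(\int_{B(x,|y-x|)}\varrho\Big)\mathbf 1[|y-x|\le b]\,\varrho(y)\,dy,\qquad \Psi(u)=\mathbb P(\mathrm{Poi}(ku)<k).$$
Here $\int|\Psi'|=1$ and $\int|\Psi''|\lesssim\sqrt k$. The factor multiplying $\varrho(y)$ is radial about $x$. So Taylor expansion gives a constant $\alpha_0\asymp1$ such that
$$(\bar P-I)F=\alpha_0\varrho^{-2/d}(\Delta F+2\nabla\log\varrho\cdot\nabla F)+O(r^3)\tag{1}$$
whenever $|\nabla^aF|\le r^a$ for $a=1,2,3$.

**Dependence on the density.** A *stencil* is a triple $\varrho_-,\varrho_\circ,\varrho_+\in\mathcal D$, all equal to 1 at the origin, with $\nabla\varrho_+(0)+\nabla\varrho_-(0)=2\nabla\varrho_\circ(0)$. For a family $A$:

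* $\mathsf D^0A$ denotes any of $A^-,A^\circ,A^+$;
* $\mathsf D^1A=A^\pm-A^\circ$;
* $\mathsf D^2A=A^+-2A^\circ+A^-$.

These differences obey a Leibniz rule, and $|\mathsf D^i\varrho(x)|\lesssim(r|x|)^i$. Put
$$\langle x\rangle=1+|x|,\qquad \langle x\rangle_a=\langle x\rangle^{-a}(1+|x|/L)^{-2d},\qquad \omega(x,y)=r(\langle x\rangle+\langle y\rangle),$$
and $(\omega_0,\omega_1,\omega_2)=(1,\omega,k\omega^2)$. Let $\|A\|$ be the least constant such that, for all stencils, all $x,y$ and $i\le2$,
$$|\mathsf D^iA|(x,B(y,1))\le\|A\|\,\omega_i(x,y)\langle x-y\rangle_d.$$

Splitting the sum at $|x-z|=|x-y|/2$ gives, for integers $0\le a\le d$,
$$\sum_z\langle x-z\rangle_a\langle z-y\rangle_d\lesssim\ell\,\langle x-y\rangle_a.\tag{2}$$
Moreover,
$$\omega(x,z)+\omega(z,y)\lesssim\omega(x,y)\big(1+\langle x-z\rangle/\langle x-y\rangle\big).\tag{3}$$
For $a\ge2$, apply (2) with exponents $a$ and $a-2$. This shows that (2) remains true with weights $\omega_j(x,z)\omega_{i-j}(z,y)$ on the left and $\omega_i(x,y)$ on the right. In particular, $\|AA'\|\le\ell^2\|A\|\|A'\|$.

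**Cumulants.** Let $Y$ be multilinear in random kernels occupying finitely many *slots*. For a partition $\Pi'$ of the slots, let $\mathbb E_{\Pi'}Y$ be the expectation when different blocks use independent copies of $\mathcal X$. Define $\operatorname{cum}_\Pi Y$ by Möbius inversion of
$$\mathbb E_\Pi Y=\sum_{\Pi'\le\Pi}\operatorname{cum}_{\Pi'}Y.$$
With $m$ slots, $\operatorname{cum}_\Pi Y$ is a combination of the $\mathbb E_{\Pi'}Y$ whose coefficients have total absolute value at most $m^{2m}$. The standard properties of cumulants (Speed, 1983) give the following.

* $\mathbb EY=\sum_\Pi\operatorname{cum}_\Pi Y$, and $\operatorname{cum}_\Pi$ acts on each block separately.
* It vanishes if a centered slot is a singleton. It is unchanged by deterministic shifts in non-singleton slots.
* It vanishes if a block splits into two independent families.

We always have $m\le\ell^4$. So a term with slots $E_{z_i}$ vanishes unless the cells of each block have diameter $O(\ell^4)$. Call such an assignment of cells *clustered*. In sums over clustered assignments, we replace each cell by one representative of its block, at a cost of $\ell^C$ per slot.

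## Appendix B. Bernstein bounds for local products

**Lemma 4.** Let $j\le m_*$ and $\varepsilon=\ell^4k^{-1/2}$. Let $\Gamma_1,\dots,\Gamma_{j-1}$ be fixed deterministic kernels of $L^\infty$ operator norm at most 1, and let $|f|\le1$ be deterministic. Put $Y=E_{z_1}\Gamma_1\cdots\Gamma_{j-1}E_{z_j}f$.

(a) For $q\le\ell^3$, $\|\sup_x|Y(x)|\|_{L^q}\le(C\varepsilon)^{\lceil j/2\rceil}$. This holds however the slots are assigned to independent copies of $\mathcal X$.

(b) If $\Pi$ has no singleton and $\omega=r\max_a\langle z_a\rangle$, then $|\mathsf D^i\operatorname{cum}_\Pi Y(x)|\le\ell^{Cj}k^{-j/8}\omega_i$.

*Proof.* (a) Let $t(x)$ be the radius of the ball about $x$ of $\varrho$-mass 1. Let $h(x,y)$ be $k(t(x)-|y-x|)$ clipped to $[0,1]$. This function is $O(k)$-Lipschitz. Write
$$P=P^a+P^b,\qquad P^b(x,dy)=h(x,y)\mathcal X(dy)/k,$$
and let $E^a$ and $E^b=h\xi$ be the centered parts.

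Apply Bernstein's inequality on a fine net of a cell. With probability $1-e^{-c\ell^8}$, for all $x$ in the cell, the $k$-th neighbor distance is $t(x)+O(\varepsilon)$ and the corresponding annulus contains $O(\varepsilon k)$ points. On this event $\|P^a(x,\cdot)\|_{TV}\lesssim\varepsilon$.

The same argument bounds both
$$\xi\big(h(x,\cdot)f\big)\quad\text{and}\quad\int h(x,y)\,\big(\Gamma\mathbf 1_{z'}h(\cdot,y')\big)(y)\,\xi(dy)$$
by $O(\varepsilon)$, uniformly in $x$ in the cell and in $y'$. Indeed, the integrands are deterministic, bounded and $O(k)$-Lipschitz in these parameters. Local counts divided by $k$ have bounded $L^{2\ell^5}$ norms, so all these bounds also hold in $L^{\ell^5}$.

For $E'$ computed from the same or an independent copy,
$$E\Gamma E'=E^a\Gamma E'+E^b\Gamma E'^a+E^b\Gamma E'^b.$$
Hence $E_z\Gamma E'_{z'}$ has operator norm $O(\varepsilon)$ in these moments, and $E_zf$ has sup norm $O(\varepsilon)$. Pair consecutive factors and use Hölder's inequality.

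(b) We may use a common truncation radius $b$ for the stencil. This causes an error $j^{Cj}e^{-ck}$, which is negligible since $\omega\ge r$.

First let $j\ge3$. Then (a) gives $\|Y(x)\|_{L^2}\le\ell^{Cj}k^{-1/2-j/8}$. This proves the claim for $i=0$, and for all $i$ when $\sqrt k\,\omega\ge\ell^{-2}$.

Otherwise, center all slots using $\varrho_\circ$. Let $\Lambda_\pm$ be the likelihood ratios of $j$ copies of the process near the cells, and put $f_\pm=\varrho_\pm/\varrho_\circ-1$. In the $L^2$ norm of the total intensity,
$$\|f_\pm\|\lesssim j\sqrt k\,\omega,\qquad\|f_++f_-\|\lesssim j\sqrt k\,\omega^2.$$
The identity $\mathbb E\Lambda_a\Lambda_b=e^{\langle f_a,f_b\rangle}$ then gives
$$\|\Lambda_\pm-1\|_2\lesssim j\sqrt k\,\omega,\qquad \|\Lambda_+-2+\Lambda_-\|_2\lesssim j^2k\omega^2.$$
Cauchy–Schwarz proves the claim.

Now let $j=2$, and split the first slot into $P^a+P^b$. The first part contributes the cumulant of a variable with $L^2$ norm $O(\varepsilon^2)$. By the Mecke formula, the second contributes
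$$\int h(x,y)\varrho(y)\,\mathbb E\big[\Gamma\mathbf 1_{z_2}(P^{\mathcal X+\delta_y}-P^{\mathcal X})f\big](y)\,dy.$$
The random variable here is at most $2/k$ in absolute value. So the cumulant is $O(\varepsilon^2)$, which settles $i=0$ and the case $\sqrt k\,\omega\ge\ell^{-2}$. In the remaining case, keep $h$ fixed and change measure in these two expressions to get $O(\varepsilon^2\sqrt k\,\omega)$ for $i=1$. For $i=2$, the bound $\|Y(x)\|_2\lesssim\varepsilon$ suffices. ∎

## Appendix C. The population resolvent

For a constant density $c\asymp1$, write $\bar P=P_c$, and let $\varphi_c$ be its absolutely continuous part. This is a radial, compactly supported function of bounded variation, and changing $c$ dilates it. With $s=d+6$, define $N_c$ by
$$\hat N_c=\frac{(\hat\varphi_c/(1+\lambda))^s}{1+\lambda-\hat P_c}.$$

We have $1-\hat P_c(\zeta)\gtrsim\min(1,|\zeta|^2)$, and $\hat\varphi_c$ and its derivatives are $O(\langle\zeta\rangle^{-1})$. Thus, for $i\le2$, the $j$-th $\zeta$-derivatives of $\partial_c^i\hat N_c$ are $O((L^{-1}+|\zeta|)^{-2-j})$ for $|\zeta|\le1$ and $O(|\zeta|^{-d-4})$ for $|\zeta|\ge1$. Dyadic decomposition and integration by parts give
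$$|\partial_c^i\nabla^aN_c(x)|\lesssim\langle x\rangle^{2-d-a}(1+|x|/L)^{-3d},\qquad i,a\le2.\tag{4}$$
Set $N(x,dy)=N_{\varrho(y)}(x-y)\,dy$.

**Lemma 5.** Let $T=\sum_zT_z$ be equivariant. Suppose $T_z(x,\cdot)$ has total mass zero, is supported in $B(z,C)$, and satisfies
$$\|\mathsf D^iT_z(x,\cdot)\|_{TV}\le\Theta\,\omega_i(x,z)\langle x-z\rangle_{d+2}.$$

(a) There are $\alpha_T,\beta_T=O(\ell\Theta)$, independent of $\varrho$, with
$$\big|TF-\varrho^{-2/d}(\alpha_T\Delta F+\beta_T\nabla\log\varrho\cdot\nabla F)\big|\lesssim\ell\Theta\big(kr^2|\nabla F|+r|\nabla^2F|+\|\nabla^3F\|_\infty\big).$$

(b) $\|T\|+\|TN\|\lesssim\ell\Theta$.

*Proof.* (a) By equivariance, take $x=0$ and $\varrho(0)=1$. With $v=\nabla\tau(0)$, the triple $(1,\varrho_{v/2},\varrho)$ is a stencil.

Expand $F$ at 0. The cubic remainder has oscillation $O(\langle z\rangle^2\|\nabla^3F\|_\infty)$ on $B(z,C)$, which gives the last error term. In the quadratic term, replacing $\varrho$ by 1 costs $O(\ell\Theta r|\nabla^2F|)$. Rotation invariance then leaves a multiple of $\Delta F$.

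For the linear term, let $\mu(\varrho)=\int y\,T^\varrho(0,dy)$. Reflection gives $\mu(1)=0$. Hence $\mu=O(\Theta r)$, and its second differences are $O(e)$ with $e=\ell\Theta kr^2$. By orthogonal equivariance, $\mu(\varrho_v)=f(|v|)v/|v|$ for a bounded $f$ on $[0,Mr/2]$ whose second differences are $O(e)$.

Subtract from $f$ the linear function with the same endpoint values, and let $S$ be the sup norm of the remainder. Every point of the interval is the midpoint of an endpoint and another point, so $S\le S/2+O(e)$. Thus $f$ is linear up to $O(e)$, with slope $O(\Theta)$. Finally, $\mu(\varrho)=2\mu(\varrho_{v/2})+O(e)$.

(b) The bound on $\|T\|$ is immediate. Let $u=Nf$ with $|f|\le\mathbf 1_{B(y,1)}$. Fix $x$, put $\rho=\langle x-y\rangle$, and write $u=\nabla u(x)\cdot(\cdot-x)+\tilde u$.

By (a), the first moment of $T(x,\cdot)$ is $O(\ell\Theta r)$ and its second difference is $O(\ell\Theta kr^2\langle x\rangle)$. Together with (4), this bounds $\mathsf D^i$ of the linear contribution by $C\ell\Theta\,\omega_i(x,y)\langle x-y\rangle_d$.

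By (4), the oscillation of $\mathsf D^i\tilde u$ on $B(z,C)$ is at most
$$C\omega_i(x,y)\min(1,\langle x-z\rangle/\rho)\big(\langle x-y\rangle_{d-1}+\langle z-y\rangle_{d-1}\big).$$
For $t=\langle x-z\rangle/\rho$ we have $\min(1,t)(1+t)^2\lesssim\langle x-z\rangle^2/\rho$. So (3) and the Leibniz rule give
$$|\mathsf D^i(T\tilde u)(x)|\lesssim\frac{\Theta\,\omega_i(x,y)}\rho\sum_z\langle x-z\rangle_d\big(\langle x-y\rangle_{d-1}+\langle z-y\rangle_{d-1}\big).$$
Apply (2). ∎

**Lemma 6.** $\bar G=(R+N)A$ for families $R,A$ with $\|R\|+\|A\|\le\ell^C$.

*Proof.* Put $U=\bar P/(1+\lambda)$ and $R=(1+\lambda)^{-1}\sum_{t<s}U^t$. Then
$$S:=I-(1+\lambda-\bar P)(R+N)=U^s-\lambda N+(\bar P-I)N.$$
The bounds on $\Psi'$ and $\Psi''$ show that $\bar P-I$ satisfies Lemma 5 with $\Theta=O(1)$. With (4), this gives $\|R\|+\|S\|\le\ell^C$.

By the definition of $N_c$, we also have
$$S(x,dy)=\frac{\bar P^s(x,dy)-\varphi_{\varrho(y)}^{*s}(x-y)dy}{(1+\lambda)^s}+\big[(\bar P-P_{\varrho(y)})N_{\varrho(y)}(\cdot-y)\big](x)\,dy.$$
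The first term has bounded range and total variation $O(\sqrt k\,r)$. The measure $(\bar P-P_{\varrho(y)})(x,\cdot)$ has mass zero, first moment $O(r)$ and total variation $O(r\langle x-y\rangle)$. Since $rL=1/k$, (4) yields
$$|S|(x,B(y,1))\lesssim k^{-1}\langle x-y\rangle_d.$$
In $\mathsf D^iS^j$ at most two factors are differenced, so $\|S^j\|\le j^2\ell^C(\ell^2/k)^{j-2}$ for $j\ge2$. Take $A=\sum_{j\ge0}S^j$. ∎

Call $\Gamma=\bar GW$ a *link*, where $W$ is a deterministic family, possibly $I$. Between $E_z$ and $E_{z'}$ it may be replaced by
$$\Gamma^{z,z'}(x,\cdot)=\mathbf 1_{B(z,C)}(x)\,[\Gamma(x,\cdot)-\Gamma(z,\cdot)]\big|_{z'},$$
because $E_z$ annihilates constants. Lemma 6 and (2)–(4) give
$$\|\mathsf D^i\Gamma^{z,z'}\|_{\infty\to\infty}\le\ell^C\|W\|\,\omega_i(z,z')\langle z-z'\rangle_{d-1},\qquad |\Gamma|(x,z')\le\ell^C\|W\|\langle x-z'\rangle_{d-2}.\tag{5}$$

## Appendix D. Bias and variance

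For a partition $\Pi$ of $[m]$ without singletons, put
$$T_\Pi=\operatorname{cum}_\Pi[E\bar GE\cdots\bar GE],\qquad W_\Pi=T_\Pi\bar G.$$
These families are equivariant. An interval of slots is *closed* if it is a union of blocks. The partition is *irreducible* if no proper initial interval is closed. A closed interval inside a longer product can be averaged separately, which turns it into a link.

**Lemma 7.** For $m\le m_*$, $\|W_\Pi\|\le\ell^{-2}k^{-m/10}$. If $\Pi$ is irreducible, $T_\Pi$ satisfies Lemma 5 with $\Theta\le k^{-m/10}$.

*Proof.* We use induction on $m$. For reducible $\Pi$, $W_\Pi$ is a product of two shorter such families, and the claim follows.

Let $\Pi$ be irreducible. No proper closed interval contains the first or last slot. Remove the union of all proper closed intervals. Its components are closed, so they become links covered by the induction hypothesis. Some $j\ge2$ slots survive, and among them no proper interval is closed.

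Assign cells $z_1,\dots,z_j$ to these slots, and put
$$w=\prod_{a<j}\langle z_a-z_{a+1}\rangle_{d-1},\qquad \mathrm{len}=\sum_{a<j}\langle z_a-z_{a+1}\rangle.$$
We claim that, with $z_1,z_j$ fixed,
$$\sum_{\text{clustered}}\mathrm{len}^2\,w\le\ell^{Cj}\langle z_1-z_j\rangle_d.\tag{6}$$

Form the multigraph whose vertices are the blocks and whose edges are the links. Split the sum according to which link is longest, and delete that link. Its weight absorbs $\mathrm{len}^2$ up to $j^2$, since $d-1\ge2$.

Consider a partition of the vertices into $t\ge2$ parts. No part is an interval of slots, so each occupies at least two maximal runs. At least $2t-1$ links therefore join different parts, and at least $2t-2$ remain after the deletion. By the Nash-Williams–Tutte theorem, the remaining graph has two edge-disjoint spanning trees.

Bound all other weights by 1 and apply Cauchy–Schwarz to the two trees. Each tree then carries weights $\langle\cdot\rangle_{d-1}^2\le\langle\cdot\rangle_d$. Sum out the leaves, and apply (2) along the path between the two fixed vertices. This proves (6).

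Let $T_z$ collect the terms with $z_j=z$, and let $x\in z_1$. Every weight $\omega$ arising in Lemma 4(b) or (5) is at most $C\omega(x,z)\,\mathrm{len}/\langle x-z\rangle$. By the Leibniz rule and (6), Lemma 5 applies with
$$\Theta=\ell^{Cj}k^{-j/8}k^{-(m-j)/10}.$$
Lemmas 5(b) and 6 give $\|W_\Pi\|\le\ell^C\Theta$. Assumption 2 closes the induction. ∎

Let $T_m$ be the sum of $T_\Pi$ over the irreducible partitions of $[m]$ without singletons. There are at most $m^m$ of them. The constants of Section 4 are
$$\alpha=\alpha_0+\sum_{m\le m_*}\alpha_{T_m},\qquad \beta=2\alpha_0+\sum_{m\le m_*}\beta_{T_m}.$$
Both sums are $o(1)$.

For bounded deterministic $F$, define $\chi_0=F$ and
$$\chi_m=(\bar GE)^mF-\sum_{j=1}^m(\bar GE)^{m-j}\bar GT_jF.$$
For deterministic $|f|\le\mathbf 1_{B(y,C)}$, define $g_m=(\bar GE)^m\bar Gf$. Let
$$V=\sum_z\langle z\rangle_{d-2}^2,$$
so that $V\lesssim L$ for $d=3$ and $V\lesssim\ell$ for $d\ge4$.

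**Lemma 8.** Let $q=2\lceil\ell^2\rceil$, and let $\nu$ be the restriction of $\mathcal X/k+dx$ to $B(z,C)$. For $m\le m_*$,
$$\Big(\mathbb E\int\chi_m^q\,d\nu\Big)^{1/q}\le k^{-m/20}\sqrt V\,\|\nabla F\|_\infty\qquad(m\ge1),\tag{7}$$
$$\Big(\mathbb E\int(g_m-g_m(z))^q\,d\nu\Big)^{1/q}\le\ell^Ck^{-m/20}\langle z-y\rangle_{d-1}.\tag{8}$$

*Proof.* Expand in cumulants, with $q$ chains of $m$ slots and one further slot for $\nu$. The block of that slot is located near $z$, and we call it the root.

In (7), the subtracted terms cancel exactly those partitions in which some chain has a closed terminal interval. Indeed, the shortest such interval is irreducible, and its possible lengths index the sum defining $\chi_m$.

Turn all remaining closed intervals into links. By Lemmas 4(a) and 7, (5) and Hölder's inequality, each assignment of cells contributes at most $\ell^{Cq(m+1)}k^{-qm/10}$ times the product of the link weights. In (7) there is also a factor $\|\nabla F\|_\infty^q$, since the last slot of each chain survives and annihilates constants. Every nonempty union of non-root blocks now occupies at least two maximal runs.

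For (7), the first link of each chain starts at the root and has weight $\langle\cdot\rangle_{d-2}$. All other links have weight $\langle\cdot\rangle_{d-1}$. In any partition of the blocks, each non-root part has at least two incoming links. So there are two edge-disjoint spanning trees. By Cauchy–Schwarz, the sum over cells is at most the product, over the edges of these trees, of the square roots of the summed squared weights. This is at most $C^{qm}V^{q/2}$.

For (8), all weights are $\langle\cdot\rangle_{d-1}$ and each chain runs from $z$ to $y$. Delete its longest link, extracting a factor $\ell^C\langle z-y\rangle_{d-1}$. Merge $y$ into the root. Given a partition of the blocks, a chain with $a\ge1$ runs in non-root parts has at least $a+1$ crossing links, and at least $a$ remain. Thus two edge-disjoint spanning trees again exist, and the remaining sum is at most $C^{qm}$.

Summing over the at most $\ell^{4(qm+1)}$ partitions proves both bounds. ∎

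## Appendix E. A good event

**Lemma 9.** The true $(D,p,X)$ is typical w.o.p.

*Proof.* Take $\varrho=p(r\,\cdot)$. Conditioned on having $n$ points in $D/r$, the process there is the rescaled sample. This conditioning multiplies failure probabilities by $O(\sqrt n)$.

Condition (C1) follows from Bernstein's inequality on a net. Similarly, w.o.p. $P=Q$ at all vertices farther than $b$ from the boundary.

By Markov's inequality, the $L^q(\nu)$ bounds in Lemma 8 hold up to a factor $e$, w.o.p., for polynomially many choices of $z,F,f,m$. An $L^q(\nu)$ norm controls the values at sample points, because $k^{1/q}=O(1)$. It also controls local averages, and hence the action of $E$ at sample points.

*Condition (C2).* The definition of $\chi_m$ gives $(1+\lambda-\bar P)\chi_m=E\chi_{m-1}-T_mF$. For $\chi=\sum_{m=1}^{m_*}\chi_m$, it follows that
$$(P-I)(F+\chi)=\Big(\bar P-I+\sum_{m\le m_*}T_m\Big)F+\lambda\chi+E\chi_{m_*}.$$
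Suppose $F$ has $C^3$ norm at most 1 in the original units. By (7), $|\chi|\lesssim r\sqrt V$ and the last term is superpolynomially small. By (1) and Lemma 5(a), the first term is $r^2\mathcal L_pF+O(\ell kr^3)$. Since $\lambda=k^2r^2$, (C2) holds for this $F$ with $o(\delta)$ in place of $\delta$.

To cover all $F$ simultaneously, cut off outside a neighborhood of $D$ and expand in a Fourier series. Apply the preceding bound to the modes $|\zeta|\le n$, and take $\chi=0$ for the others. Each mode has error $o(\delta)\langle\zeta\rangle^3$. These errors are summable against the coefficients of a $C^{d+4}$ function.

*Condition (C3).* For adjacent vertices $x,x'$, let
$$\Lambda=\sup_{|f|\le1}|Gf(x)-Gf(x')|\le2L^2.$$
The operator $\lambda G$ runs the walk for a geometric time of mean $L^2$. Steps are bounded, so the region outside $B(0,n^3)$ has weight at most $e^{-n}$ and can be ignored.

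For deterministic $|f|\le\mathbf 1_{B(y,C)}$, we have $Gf=\sum_{m\le m_*}g_m+GEg_{m_*}$. So (8) gives
$$|Gf(x)-Gf(x')|\le\ell^C\langle x-y\rangle_{d-1},$$
up to a superpolynomially small term. Apply this to $f=h(\cdot,y)$, for $y$ in a grid of mesh $k^{-2}$.

For arbitrary $|f|\le1$, the proof of Lemma 4 shows that $Pf$ is within $O(\varepsilon)$ of a combination of these functions. The absolute coefficients sum to $O(1)$ in each cell. Since $(1+\lambda)Gf=f+GPf$,
$$\Lambda\le3+\ell^C\sum_y\langle x-y\rangle_{d-1}+C\varepsilon\Lambda.$$
Hence $\lambda\Lambda\le\ell^Ckr$.

Return to the original units. Apply (C2) to the squared distance from the current vertex, and use optional stopping. The walk moves a distance $\ell^{-4}$ before its geometric time with probability $O(\ell^8(k^{-2}+\delta))\le1/2$. By the strong Markov property, it gets from $B(x,3s/2)$ to the complement of $B(x,2s)$ with probability at most $2^{-\ell^2}$.

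Thus a function $u$ as in (C3) equals $\lambda G(u\mathbf 1_{B(x,2s)})+o(r)$ in $B(x,s+C_0r)$. Sum the bound on $\lambda\Lambda$ along a path supplied by (C1). ∎

## Appendix F. Proof of Theorem 1

From now on we use the original units.

**Lemma 10.** Let $d\ge2$, and let $X\in D^n$ and $X'\in D'^n$ satisfy (C1) and have the same graph. Then $|X_i'-X_j'|\le C(|X_i-X_j|+r)$. For fixed $s>0$ and large $n$, $\operatorname{dist}(X_i,\partial D)\ge s$ implies $\operatorname{dist}(X_i',\partial D')\ge s/C$. Both statements also hold with the configurations exchanged.

*Proof.* By (C1) and convexity, $i$ and $j$ are joined by a path of $O(1+|X_i-X_j|/r)$ edges. This gives the first statement.

Along any sequence with $n\to\infty$, pass to a subsequence on which the convex bodies converge and the correspondence $X_i\mapsto X_i'$ converges to a bi-Lipschitz map. By invariance of domain, the image of a ball of radius $s$ contains the ball of radius $s/C$ about the image of its center. After enlarging $C$, this rules out any sequence of counterexamples to the second statement. ∎

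By Lemma 9, it suffices to compare two typical triples $(D,p,X)$ and $(D',p',X')$ with the same graph. Fix a vertex in $I$ and translate both of its positions to 0. By Lemma 10, both positions are interior. All balls $B_s$ below are centered at 0 and have small constant radii.

Applying (C2) to $e^{Cx_1}$ shows that the walk leaves such a ball in expected time $O(r^{-2})$. We therefore have the following maximum principle.

**(MP)** If $|(Q-I)v|\le er^2$ in the ball, then $v$ is within $O(e)$ of the harmonic function with the same values outside the ball.

**Step 1: harmonic approximation.** Let $u$ be harmonic and bounded by 1 in $B_s$. We show that $u=h+O(\delta)$ in a smaller ball, where $h$ is bounded and $\mathcal L_ph=0$.

By (C3), the function $\min_i\{u_i+k^2|x-X_i|\}$, with the minimum over $X_i\in B_{s/2}$, is within $k^2r$ of $u$ there. Clip it to $[-1,1]$ and mollify at scale $\rho=\delta^{1/(d+6)}$. Solve $\mathcal L_ph=0$ in $B_{s/4}$ with these boundary values. Schauder estimates give an extension of $h$ with $C^{d+4}$ norm $O(\rho^{-d-5})$. By (C2) and (MP),
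$$|u-h|\lesssim k^2\rho+\delta\rho^{-d-5}\le\delta^{c},\qquad c=1/(2d+12).$$

Near $B_{s/8}$, interior estimates bound the derivatives of $h$ by constants. So (C2) and (MP) give a harmonic $\tilde u$ there with $|\tilde u-h|\lesssim\delta$. The difference $u-\tilde u$ is harmonic and of size $O(\delta^c)$. Repeat the argument on this difference, $\lceil1/c\rceil$ times in all, and add the resulting functions $h$.

**Step 2: a smooth correspondence.** On a sufficiently small ball, solve $\mathcal L_{p'}\psi=0$ with boundary values $\psi(y)=y$. By Schauder estimates, $\|\nabla\psi-I\|\le1/2$.

By (C2) and (MP) for $X'$, each coordinate of $\psi(X_i')$ is within $O(\delta)$ of a harmonic function. Step 1 gives $\psi(X_i')=h(X_i)+O(\delta)$. On a smaller ball, $\Phi=\psi^{-1}\circ h$ has bounded derivatives of every order, and
$$X_i'=\Phi(X_i)+O(\delta).$$

**Step 3: intertwining.** Let $F$ be a monomial of degree one or two, and put
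$$H=(\mathcal L_{p'}F)\circ\Phi-\mathcal L_p(F\circ\Phi).$$
Subtract (C2) for $(X,F\circ\Phi)$ from (C2) for $(X',F)$. This gives a vertex function $v=O(\delta)$ with $r^{-2}(Q-I)v=H+O(\delta)$.

Solve $\mathcal L_pW=H$ in a smaller ball with zero boundary values. By (C2) and (MP), $W=O(\delta)$ at the vertices. By (C1), the same holds throughout the ball. All derivatives of $W$ are bounded, so interpolation gives
$$\|H\|_{C^1}\lesssim\delta':=\delta^{1-\eta}.$$

**Step 4: rigidity.** Let $J=\nabla\Phi$, $\sigma=(p/p'\circ\Phi)^{1/d}$ and $w=\nabla\log\sigma$. The identities of Step 3 give
$$JJ^\top=\sigma^2I+O_{C^1}(\delta'),\qquad \alpha\Delta\Phi+\beta J\nabla\log p=\beta\sigma^2(\nabla\log p')\circ\Phi+O(\delta').$$
Since $d\,w=\nabla\log p-J^\top(\nabla\log p')\circ\Phi$, it follows that
$$\Delta\Phi=-d(\beta/\alpha)Jw+O(\delta').$$

We also have $J^\top J=\sigma^2I+O_{C^1}(\delta')$. Differentiating and permuting indices gives
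$$\partial_a\partial_b\Phi=w_a\partial_b\Phi+w_b\partial_a\Phi-\mathbf 1[a=b]Jw+O(\delta').$$
Its trace is $\Delta\Phi=(2-d)Jw+O(\delta')$.

Since $d\beta/\alpha+2-d\to d+2$, the two expressions for $\Delta\Phi$ force $w=O(\delta')$. Hence $\nabla^2\Phi=O(\delta')$. So $\Phi$ is within $O(\delta')$ of a similarity, and $p/p'\circ\Phi$ is within $O(\delta')$ of a constant.

Cover the convex set $\{x:\operatorname{dist}(x,\partial D)\ge\kappa\}$ by boundedly many such balls, with overlaps of constant size. The local similarities and constants agree up to $O(\delta')$. Thus both errors are $O(\delta^{1-\eta})$, which proves the theorem. ∎

## Appendix G. Proof of Theorem 2

Let $d\ge2$, let $D$ be the unit ball, and fix a unit vector $e$. The Möbius vector field $v(x)=(1+|x|^2)e-2(e\cdot x)x$ is tangent to $\partial D$ and satisfies
$$(v(x)-v(y))\cdot(x-y)=-e\cdot(x+y)\,|x-y|^2.\tag{9}$$
Its flow carries the uniform density $p_0$ to
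$$p_t(x)=p_0(1+2dt\,e\cdot x)+O(t^2).$$
These densities satisfy Assumption 1 for small $t$. Let $\mathbb P_t$ be the law of the graph under $p_t$.

**Lemma 11.** $\|\mathbb P_t-\mathbb P_0\|_{TV}\lesssim t\,k^4r\sqrt n$.

*Proof.* Fix a function $|H|\le1$ of the graph. We bound $\frac d{dt}\mathbb E_tH$.

**Step 1: flux through ties.** For $i\ne j$, let $X_l$ be the $k$-th neighbor of $X_i$ when $X_j$ is omitted, and let $\rho=|X_l-X_i|$. Write $X_j=X_i+s\vartheta$ with $|\vartheta|=1$, and put $Y=X_i+\rho\vartheta$. Let $\mathcal G^\pm$ be the graphs for $s$ just above and just below $\rho$.

By (9), at $s=\rho$ the flow changes $|X_j-X_i|-|X_l-X_i|$ at rate $a=\rho\,e\cdot(X_l-Y)$, and $|a|\le2\rho^2$. The graph is constant between the tie hypersurfaces, so the divergence theorem gives
$$\frac d{dt}\mathbb E_tH=\frac12\sum_{i\ne j}\mathbb E\int\rho^{d-1}p_t(Y)\mathbf 1_D(Y)\,a\,[H(\mathcal G^+)-H(\mathcal G^-)]\,d\vartheta.\tag{10}$$
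The expectation is over the points other than $X_j$. The factor $1/2$ accounts for exchanging $j$ and $l$. Failure of (C1) contributes a superpolynomially small amount, so we restrict to $\rho\le C_0r$ and $Y\in D$.

**Step 2: distance to the next tie.** Place $X_j$ at $Y$. Let $4u$ be the minimum of $r$, $\rho$, $\operatorname{dist}(Y,\partial D)$, and all gaps
$$\big||X_m-X_b|-|X_m-X_{b'}|\big|,$$
where $m\ne i$ and $m,b,b'$ are distinct points within $Cr$ of $X_i$. Under (C1), the graph equals $\mathcal G^\pm$ whenever $0<\pm(s-\rho)<u$.

Under the restrictions above, with $\vartheta$ uniform and $0<\epsilon\le1$,
$$\mathbb P(u\le\epsilon r)\lesssim k^4\epsilon\log(2/\epsilon).\tag{11}$$
To prove this, sum over $l$ and at most three further indices, and rescale by $r$. Each index costs $O(nr^d)=O(k)$. There are three cases for a gap.

* If $b$ or $b'$ lies outside $\{i,j,l\}$, that point is confined to an annulus of volume $O(\epsilon)$.
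* If only $m$ lies outside, it is confined to a slab of width $O(\epsilon/|X_b-X_{b'}|)$. The denominator is at most $x$ on a set of measure $O(x)$, which gives $O(\epsilon\log(2/\epsilon))$.
* Otherwise $m\in\{j,l\}$, and the angle at $X_i$ is within $O(\epsilon/\rho)$ of $\pi/3$. The factor $1/\rho$ is integrable for $d\ge2$.

Small values of $\rho$ and of $\operatorname{dist}(Y,\partial D)$ contribute $O(k\epsilon)$, by integrating over $X_l$ and $X_i$ respectively. This proves (11). In particular, we may also restrict (10) to $u\ge n^{-10}$, with error $O(n^{-6})$.

**Step 3: centered scores.** Under these restrictions, define
$$\psi_{ij}=\frac{\rho^{d-1}p_t(Y)\,a}{2u\,s^{d-1}p_t(X_j)}\operatorname{sign}(s-\rho)\,\mathbf 1[|s-\rho|<u],$$
and set $\psi_{ij}=0$ otherwise. Then (10) equals $\mathbb E[H\sum\psi_{ij}]+O(n^{-6})$.

Each $\psi_{ij}$ has mean zero given all points except $X_j$, and it depends only on the points within $Cr$ of $X_i$. Since $|\psi_{ij}|\lesssim r^2/u$, (11) gives
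$$\mathbb E\psi_{ij}^2\lesssim r^{d+3}\,\mathbb E[u^{-1};u\ge n^{-10}]\lesssim k^4\ell^2r^{d+2}.$$

For a large constant $C'$, the product $\psi_{ij}\psi_{i'j'}\mathbf 1[|X_i-X_{i'}|>C'r]$ has mean zero. It vanishes if $j\in\{i',j'\}$, and otherwise we integrate over $X_j$ first.

W.o.p., each $(i,j)$ has only $O(k^2)$ nearby pairs $(i',j')$ with $\psi_{i'j'}\ne0$. The scores are polynomially bounded, so the exceptional event is negligible. Therefore
$$\mathbb E\Big(\sum\psi_{ij}\Big)^2\lesssim k^2n^2k^4\ell^2r^{d+2}\le k^8nr^2.$$
Apply Cauchy–Schwarz and integrate in $t$. ∎

**The global deformation.** Take $t=c/(k^4r\sqrt n)$. By Lemma 11, samples $X\sim p_0$ and $X'\sim p_t$ can be coupled to have the same graph with probability $0.9$. The estimator then returns the same output for both.

For small $\kappa$, Lemma 10 shows that $I\cap I'$ contains every $i$ with $X_i\in B(0,1/2)$. It also contains every $i$ with $X_i'$ at distance at least $C\kappa$ from $\partial D$.

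Suppose $\mathrm{err}_p\le\epsilon$ for both samples. Then $p_t(X_i')$ is constant up to $O(\epsilon)$ on $I\cap I'$. This forces $\epsilon\gtrsim t$.

Suppose instead that $\mathrm{err}_X\le\epsilon$ for both. Then some similarity $g$, with ratio $\asymp1$ and orthogonal part $O$, satisfies $|gX_i-X_i'|\lesssim\epsilon$ on $I\cap I'$. Let $f(x)$ be $e\cdot Ox$ times a fixed smooth radial bump of small support. The averages of $f(X_i)$ and of $f(g^{-1}X_i')$ then differ by $O(\epsilon)$.

By Hoeffding's inequality on a net of similarities, w.o.p. the first average is $O(\ell/\sqrt n)$ and the second is at least $ct-O(\ell/\sqrt n)$. Since $t\gg\ell/\sqrt n$, again $\epsilon\gtrsim t$.

Hence each error is at least $ct\gtrsim k^{-5}n^{-(d-2)/(2d)}$ with probability at least $1/3$ under one of the two densities.

**Moving one point.** Let $X\sim p_0$, and obtain $X'$ by moving $X_1$ by $k^{-5}re$. The two laws are within $o(1)$ in total variation. By the annulus bound used for (11), the graphs agree with probability $1-o(1)$. For small $\kappa$, both positions of the moved point are interior with probability at least $0.9$.

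If both errors are at most $\epsilon$, the unmoved points force the connecting similarity to be within $O(\epsilon)$ of the identity on $D$. Thus $\epsilon\gtrsim k^{-5}r\ge k^{-5}n^{-1/d}$. Taking the larger of the two lower bounds proves the theorem. ∎

## Appendix H. Auxiliary lemmas

The following published results were used.

**Poisson processes** (see Last and Penrose, 2017). Let $\mathcal X$ have intensity $\mu$.

* The Mecke formula states that $\mathbb E\int f(y,\mathcal X)\mathcal X(dy)=\int\mathbb Ef(y,\mathcal X+\delta_y)\mu(dy)$.
* For finite $\mu$ and bounded $f,f'>-1$, the likelihood ratios of the intensities $(1+f)\mu$ and $(1+f')\mu$ satisfy $\mathbb E\Lambda_f\Lambda_{f'}=\exp\int ff'\,d\mu$.
* For $|g|\le1$, Bernstein's inequality states that
$$\mathbb P\Big(\Big|\int g\,d(\mathcal X-\mu)\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\int g^2d\mu+2u/3}\Big).$$

**Spanning trees** (Nash-Williams, 1961; Tutte, 1961). A finite multigraph has two edge-disjoint spanning trees if and only if every partition of its vertices into $t$ parts has at least $2(t-1)$ edges joining different parts.

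**Schauder estimates** (Gilbarg and Trudinger, 2001, Chapter 6). On a ball, let $\mathcal L$ be uniformly elliptic with smooth coefficients and no zeroth-order term. For smooth $H$ and $f$, the problem $\mathcal LW=H$ with boundary values $f$ has a unique smooth solution, and
$$\|W\|_{C^{m+2,1/2}}\lesssim\|H\|_{C^{m,1/2}}+\|f\|_{C^{m+2,1/2}}.$$
On a smaller ball, the last term may be replaced by $\|W\|_\infty$. We also use the standard interpolation inequality $\|W\|_{C^3}\lesssim\|W\|_\infty^{1-3/m}\|W\|_{C^m}^{3/m}$.
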